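# Proximal Inference for Conditional Separable Effects without Outcome Bridge Functions When Follow-up Is Informative about the Confounder

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal estimators of the conditional separable effect (CSE) use outcome bridge functions, which generally do not exist when the outcome proxy is coarser than the hidden confounder. We show that root-$N$ inference can be possible without them. The proximal causal graph makes the follow-up history a third measurement of the confounder, and we use it to recover the latent law from a linear equation. Suppose that the conditional mean of the outcome proxy determines the confounder, that the treatment proxy and the history each admit unbiased estimators of all its sufficiently smooth functions, and that the latent model is smooth. Then two convex quadratic programs estimate the CSE at rate $N^{-1/2}$, with all measurement error laws unknown. One binary outcome proxy can thus suffice for a continuous scalar confounder. Under uniqueness and support conditions, the estimator is regular and asymptotically normal. Under positivity and uniqueness conditions, we characterize all influence functions in the causal model, and hence its efficiency bound. For a binary proxy and under further regularity, the bound can be approached arbitrarily closely. In an example, the variance of the existing proximal influence function exceeds the bound by an arbitrarily large factor.

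*Keywords:* confounding bridge function, divided difference, nonclassical measurement error, semiparametric efficiency, truncation by death

## 1 Introduction

### 1.1 Review: Bridge Functions and Three Measurements of a Confounder

In a cancer trial, quality of life at one year exists only for patients who are then alive. The CSE of Stensrud et al. (2023) is the effect of one treatment component among patients who would survive under a fixed value of the other. Park, Stensrud and Tchetgen Tchetgen (2024), henceforth PST, identified it when an unmeasured variable $U$ affects both survival and the outcome. Following Miao et al. (2018), they used an outcome proxy $W$ and a treatment proxy $Z$.

Their inference requires outcome confounding bridge functions (CBFs): each latent regression must be the conditional mean, given $U$, of a function of $W$. If $W$ is binary, only a two-dimensional space of functions of $U$ qualifies. Their efficiency bound is computed under a surjectivity condition, in a model that assumes only the existence of these CBFs. Related work proceeds in the same way (Cui et al., 2024; Dukes et al., 2023; Wu et al., 2026). Recent estimation theory retains existence (Meza and Singh, 2021; Graham and Rotnitzky, 2026), or drops it by changing the estimand to a least-squares surrogate (Shen et al., 2026).

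The causal graph of PST contains information that this approach leaves unused. Given $U$, treatment and baseline covariates, the two proxies and the follow-up history are mutually independent. Three such measurements can identify a latent law (Kruskal, 1977). Hu and Schennach (2008) proved this for continuous $U$ by a spectral decomposition, and one of their measurements may be binary. Causal applications include Kuroki and Pearl (2014), Deaner (2022) and Guo et al. (2025).

Inference in such models is less developed. Hu and Schennach obtain root-$N$ normality for a finite-dimensional parameter by sieve maximum likelihood, under high-level conditions. Guo et al. (2026) obtain root-$N$ limits from observed-data estimating equations, under conditions on the nuisance estimators. For a continuous confounder and a fully nonparametric model, we know of no earlier estimator shown to attain this rate from conditions on the latent law alone. One obstacle is that the relevant operator has continuous spectrum, so there is no eigenvalue gap.

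### 1.2 Contributions

1. We replace the spectral decomposition by an infinite chain of linear CBF equations. When the chain has a solution, it identifies the latent law, provided that the history is complete for $U$ and the mean of $W$ determines $U$ (Theorem 4.1).

2. We solve the whole chain by one ridge regression. Under polynomial ill-posedness and smoothness, this estimates the latent law at rate $N^{-1/2}$ in a negative Sobolev norm (Theorem 5.2). A second ridge regression gives the same rate for the CSE, with asymptotic normality under uniqueness and full support (Theorem 5.3). We assume no outcome CBF, completeness of $W$, eigenvalue gap or nuisance convergence rate.

3. Under positivity and uniqueness of bridges through $Z$, we find all influence functions of the CSE in the causal model. This gives a necessary and sufficient condition for a finite efficiency bound (Theorem 5.1). For binary $W$ and under further regularity, we approach the bound arbitrarily closely (Theorem 5.4).

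4. We verify all assumptions in a nonparametric example that has no outcome CBF. In a variant where the CBFs of PST exist, the variance of their influence function exceeds ours by an arbitrarily large factor (Theorem 6.1).

Several ingredients have precedents. Recursions for latent moments appear in Hausman et al. (1991) for classical errors and in Mazaheri et al. (2025) for finite mixtures. Replacing a function of $U$ by an unbiased estimate is the corrected-score idea (Nakamura, 1990). Our criterion is of the maximum moment type used by Mastouri et al. (2021) and PST. Kallus et al. (2021) used a dual solution to bound the error of a functional without measuring ill-posedness. Our main new tool is identity (9), which supplies a dual solution for the entire chain. It resembles the Daleckii–Krein formula of operator theory.

## 2 Setup

We observe $N$ independent copies of $O=(Y,R,W,Z)$. The history $R=(A,X,D_1,\ldots,D_{T+1})$ contains a binary treatment $A$, baseline and time-varying covariates $X=(X_0,\ldots,X_T)$, and death indicators. Write $D=D_{T+1}$ and $C=(A,X_0)$. The outcome satisfies $|Y|\le1$ and is set to zero when $D=1$.

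The treatment has components $(A_Y,A_D)$, and the CSE is
$$\tau^*=E\{Y^{(a_Y=1,a_D=0)}-Y^{(a_Y=0,a_D=0)}\mid D^{(a_D=0)}=0\}.$$
Define the latent regressions
$$\begin{aligned}
\mu^*(X,U)&=E(Y\mid A=1,D=0,X,U),\\
\nu^*(X_0,U)&=E[(1-D)\{\mu^*(X,U)-Y\}\mid A=0,X_0,U],\\
\kappa^*(X_0,U)&=E(1-D\mid A=0,X_0,U),
\end{aligned}$$
and the latent weights
$$\alpha_0=\frac1{\Pr(A=0\mid X_0,U)},\qquad 
\alpha_1=\alpha_0\,\frac{\Pr(A=0\mid D=0,X,U)}{\Pr(A=1\mid D=0,X,U)}.$$
We write $\mathbb P_N$ for the sample mean and $\mathbb G_N=\sqrt N(\mathbb P_N-E)$. The symbol $H^j$ denotes the $L_2$-Sobolev space of order $j$, and $M$ is a fixed constant.

## 3 Assumptions

**(A1)** (*Latent identification and overlap*) $\tau^*=E\nu^*/E\kappa^*$, with $\alpha_0,\alpha_1\le M$ and $E\kappa^*\ge1/M$.

The formula in (A1) is equation (1) of PST. They derive it from consistency, partial isolation, and ignorability, positivity and dismissibility given $U$. We use those conditions only through this formula. When $D\equiv0$, it is the direct effect functional of proximal mediation analysis, so our results cover that problem too.

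**(A2)** (*Proxies*) $Z\perp\!\!\!\perp(Y,R,W)\mid(C,U)$ and $W\perp\!\!\!\perp R\mid(X_0,U)$.

Both statements hold in the graph in Figure 1 of PST. The covariates may be affected by treatment and may affect survival and the outcome, so they need not be valid proxies. The outcome may also depend on $W$.

**(A3)** (*Mean relevance*) A known function $V=V(W)$ takes values in $I=[0,1]^d$, and $E(V\mid X_0,U)=U$.

The CSE does not depend on how $U$ is labeled. The content of (A3) is therefore that $u\mapsto E(V\mid X_0,U=u)$ is one-to-one, after which we use this mean as the label. For a scalar frailty, it suffices to have one binary item whose probability is strictly monotone in frailty. The link need not be known.

## 4 Nonparametric Proximal Identification

Let $1_l$ be the $l$th unit vector. Consider square-integrable functions $b_\iota(Z,C)$, indexed by $\iota\in\{0,1,\ldots\}^d$, that solve
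$$b_0=1,\qquad E\{b_{\iota+1_l}(Z,C)-V_l\,b_\iota(Z,C)\mid R\}=0\quad\text{for all }\iota,l. \tag{1}$$
These are nested CBF equations of infinite depth, with the history as the instrument.

**Theorem 4.1.** *Assume (A1)–(A3). Assume also that $E\{g(C,U)\mid R\}=0$ implies $g=0$ for square-integrable $g$. Then a family with $b_0=1$ solves (1) if and only if $E(b_\iota\mid C,U)=U^\iota$ for every $\iota$. If a solution exists, the law of $(Y,R,W,U)$ is identified, and so is $\tau^*$.*

That three measurements identify the latent law is due to the authors cited in Section 1.1. What we need from Theorem 4.1 is that (1) is linear.

## 5 Semiparametric Inference

### 5.1 All Influence Functions for Conditional Separable Effects

We use $t$ as a placeholder for a value of $U$. Let $\theta=(\mu,\nu,\kappa)$ and $\omega=(\omega_1,\omega_2,\omega_3)$ be bounded. Their first components are functions of $(X,t)$, and the others are functions of $(X_0,t)$. Put
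$$\begin{aligned}
\rho(\theta,\omega)&=A(1-D)\omega_1(Y-\mu)+(1-A)\omega_2\{(1-D)(\mu-Y)-\nu\}+(1-A)\omega_3(1-D-\kappa),\\
\Psi(\theta,\omega)&=\rho(\theta,\omega)+\nu-\tau^*\kappa .
\end{aligned}$$
Let $\theta^*=(\mu^*,\nu^*,\kappa^*)$ and $\omega^*=(\alpha_1,\alpha_0,-\tau^*\alpha_0)$. At $t=U$, for all $\theta$ and $\omega$,
$$E\{\rho(\theta^*,\omega)\mid X_0,U\}=0,\qquad E\{\Psi(\theta,\omega^*)\mid X_0,U\}=\nu^*-\tau^*\kappa^*. \tag{2}$$
Define $\Phi(Y,R,t)=\Psi(\theta^*,\omega^*)/E\kappa^*$. If $U$ were observed, $\Phi(Y,R,U)$ would be an influence function. For any $F(Y,R,t)$, write
$$G_F(t;C,U)=E\{F(Y,R,t)\mid C,U\}.$$
This is the mean of $F$ for a unit with confounder $U$ that has been given the label $t$.

The causal model $\mathcal L$ consists of the laws with bounded weights that satisfy (A2). These factor as
$$p(r,u)\,p(z\mid c,u)\,p(w\mid x_0,u)\,p(y\mid r,w,u).$$
We take submodels that multiply each factor by $1+\eta s$, with $s$ bounded and conditionally centered. An *influence function* is a mean-zero $\varphi\in L_2(O)$ whose inner product with the score of each submodel equals $d\tau_\eta/d\eta$ at zero.

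The smallest variance of an influence function bounds the asymptotic variance of every regular estimator from below. If no influence function exists, neither does a regular estimator (van der Vaart, 1998, Theorems 25.20 and 25.32).

Let $U'$ be drawn from the law of $U$ given $C$, independently of all other variables given $C$.

**(R1)** (i) The law of $(Y,R,W,U')$ is absolutely continuous with respect to that of $(Y,R,W,U)$. (ii) The ratio $p(z\mid c,u)/p(z\mid c)$ is bounded above and away from zero. (iii) For each $c$, $E\{g(Z)\mid C=c,U\}=0$ implies $g=0$ for square-integrable $g$.

**Theorem 5.1.** *Assume (A1), (A2) and (R1).*

*(i) A function $\varphi\in L_2(O)$ is an influence function in $\mathcal L$ if and only if*
$$E(\varphi\mid Y,R,W,U)=\Phi(Y,R,U)+e(R,W,U) \tag{3}$$
*for some $e$ that satisfies*
$$E(e\mid R,U)=E(e\mid W,X_0,U)=0 \tag{4}$$
*and, almost surely at $t=U'$,*
$$E\{e(R,W,t)\mid C,U\}=G_\Phi(U;C,U)-G_\Phi(t;C,U). \tag{5}$$
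*The efficiency bound is finite exactly when (3)–(5) have a solution. It is then the smallest variance of a solution $\varphi$.*

*(ii) Suppose further that $W=V$ is binary, (A3) holds and $0<U<1$. Then (4) and (5) hold if and only if $e=(W-t)\gamma(R,t)$, where $E\{\gamma(R,U)\mid X_0,U\}=0$ and, almost surely at $t=U'$,*
$$(t-U)\,E\{\gamma(R,t)\mid C,U\}=G_\Phi(t;C,U)-G_\Phi(U;C,U). \tag{6}$$

Equation (5) says that $e$ must cancel the average effect of mislabeling. Outcome CBFs provide one way to do this. If $h$ collects the functions of $W$ that are unbiased for $\theta^*$, then $e=\Psi(h,\omega^*)/E\kappa^*-\Phi$ gives the influence function of PST. Equation (6) provides another: the history supplies an unbiased estimate of a divided difference of $G_\Phi$.

### 5.2 A Semiparametric Estimator

Let $R$ take values in a finite disjoint union of closed cubes, indexed by its discrete components. The variables $C$, $X$ and $X_0$ are coordinate projections. Fix integers
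$$m>\tfrac12\dim(C,U),\qquad \ell=2m+d+1,\qquad k>\ell+\tfrac12\dim(R,U).$$
We use the following Hilbert spaces.

- $\mathcal H_Z$ and $\mathcal H_R$ are separable reproducing kernel spaces of functions of $(Z,C)$ and of $R$. Their kernels are bounded and measurable, and $1\in\mathcal H_Z$.
- $\mathcal F=H^{m+d}(I)$.
- $\mathcal E$ consists of the functions $F=F_0(r,t)+yF_1(r,t)$, normed by $(F_0,F_1)\in H^k\times H^k$.
- $\Theta$ consists of the triples $\theta$ with components in $H^k$.

**(A4)** (*Informative treatment proxy and history*) For every $G(c,u)$ in $H^m$ there are $g\in\mathcal H_Z$ and $g'\in\mathcal H_R$, with norms at most $M\|G\|_{H^m}$, such that
$$E\{g(Z,C)\mid C,U\}=E\{g'(R)\mid C,U\}=G(C,U).$$

**(A5)** (*Smoothness*) The functions $\mu^*,\nu^*,\kappa^*,\alpha_0,\alpha_1$ have $H^k$ norms at most $M$. For some version of the law of $(Y,R)$ given $(C,U)$, we have $\|G_F\|_{C^\ell}\le M\|F\|_{\mathcal E}$ for all $F\in\mathcal E$.

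**(A6)** (*Uniqueness*) If $g\in\mathcal H_Z$ and $E(g\mid C,U)=0$, then $g=0$.

**(A7)** (*Support*) The laws of $(X,U)$ given $(A=1,D=0)$ and of $(X_0,U)$ given $A=0$ have full support on the domains of $\mu$ and $\nu$, respectively.

We call $g$ and $g'$ bridges for $G$. Assumption (A4) says that $Z$ and $R$ lose only finitely many derivatives, as with Laplace measurement error. Only the order $m$ and the spaces are supplied to the estimator. Assumptions (A6) and (A7) are needed for normality, but not for the rate.

#### 5.2.1 Estimation of the Chain of Bridge Functions

We encode the chain as a linear operator $B$ with $Bt^\iota=b_\iota$. Let $\mathcal B$ be the space of Hilbert–Schmidt operators from $\mathcal F$ to $\mathcal H_Z$. If $f\in\mathcal F$ depends on $(Y,R,W)$, write $B[f]$ for $Bf$ evaluated at the same unit's $(Z,C)$.

For $\gamma=(\gamma_1,\ldots,\gamma_d)$ in $\mathcal G=(\mathcal H_R\otimes\mathcal F)^d$, define $Q(B)\in\mathcal G$ by
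$$\langle Q(B),\gamma\rangle=E\,B\Big[\sum_l(t_l-V_l)\gamma_l(R,t)\Big].$$
Define $\widehat Q$ by replacing $E$ with $\mathbb P_N$. The estimator is
$$\widehat B=\mathop{\rm argmin}_{B\in\mathcal B:\ B1=1}\ \|\widehat Q(B)\|^2+N^{-1}\|B\|^2. \tag{7}$$
We then estimate the latent expectation $L(F)=EF(Y,R,U)$ by
$$\widehat L(F)=\mathbb P_N\widehat B[F(Y,R,\cdot)].$$

#### 5.2.2 Convergence Rate for the Latent Law

Bounds that pass the error from one nested CBF to the next deteriorate at each level. In PST, one level turns $N^{-1/3}$ into $N^{-2/9}$. We avoid such bounds altogether. For $\gamma\in\mathcal G$, let
$$J_\gamma(t)=\sum_l(t_l-U_l)\,E\{\gamma_l(R,t)\mid C,U\},$$
and consider the $d$-dimensional form of (6):
$$J_\gamma(t)=G_F(t;C,U)-G_F(U;C,U)\quad\text{for all }t\in I,\text{ a.s.} \tag{8}$$
Lemma B.1 constructs a solution $\gamma=\Gamma F$. It also shows that every $B$ with $B1=1$ satisfies
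$$E\,B[F]-L(F)=\langle Q(B),\Gamma F\rangle. \tag{9}$$
The bias is thus exactly linear in the residual that (7) makes small.

**Theorem 5.2.** *Assume (A2)–(A5).*

*(i) We have $\sup_{\|F\|_{\mathcal E}\le1}|\widehat L(F)-L(F)|=O_P(N^{-1/2})$. This holds uniformly over laws satisfying the assumptions with the same spaces and the same $M$.*

*(ii) Assume also (A6). Let $B^*\in\mathcal B$ be the operator with $E(B^*f\mid C,U)=f(U)$ for all $f$. There are solutions $\gamma^F$ of (8), bounded and linear in $F$, such that*
$$\sqrt N(\widehat L-L)(F)=\mathbb G_N\,B^*\Big[F+\sum_l(V_l-t_l)\gamma_l^F(R,t)\Big]+o_P(1)$$
*uniformly over $\|F\|_{\mathcal E}\le1$. In particular, $\sqrt N(\widehat L-L)$ converges to a Gaussian element of the dual of $\mathcal E$.*

#### 5.2.3 Estimation and Inference of the Conditional Separable Effect

We now fit the latent regressions as if $\widehat L$ were the empirical law of the full data:
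$$\widehat\theta=\mathop{\rm argmin}_{\theta\in\Theta}\Big[\sup_{\|\omega\|_\Theta\le1}\widehat L\{\rho(\theta,\omega)\}^2+N^{-1}\|\theta\|_\Theta^2\Big],\qquad 
\widehat\tau=\frac{\widehat L(\widehat\nu)}{\widehat L(\widehat\kappa)}. \tag{10}$$
Set $\widehat\tau=0$ if the denominator vanishes. Both (7) and (10) are strictly convex quadratic programs, and they use the same sample.

**Theorem 5.3.** *Assume (A1)–(A5).*

*(i) We have $\widehat\tau-\tau^*=O_P(N^{-1/2})$, uniformly in the sense of Theorem 5.2(i).*

*(ii) Assume also (A6) and (A7). Then $\sqrt N(\widehat\tau-\tau^*)=\mathbb G_N\varphi^*+o_P(1)$, where*
$$\varphi^*=B^*\Big[\Phi+\sum_l(V_l-t_l)\gamma_l^\Phi(R,t)\Big]$$
*is a bounded influence function in $\mathcal L$. Hence $\widehat\tau$ is regular and asymptotically normal.*

Part (i) allows $U$ to be discrete, continuous or mixed. Supplement A.2 gives a consistent variance estimator for part (ii), and so Wald intervals.

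The residual of (7) contains overidentifying information that can reduce the variance. Let $\gamma^{(1)},\gamma^{(2)},\ldots$ be an orthonormal basis of $\mathcal G$, and put
$$\widehat\zeta_j=\langle\widehat Q(\widehat B),\gamma^{(j)}\rangle,\qquad 
\widehat\tau_K=\widehat\tau-\sum_{j\le K}\widehat x_j\widehat\zeta_j .$$
Here $\widehat x$ minimizes the estimated asymptotic variance of $\widehat\tau-\sum_j x_j\widehat\zeta_j$ plus $|x|^2/K$.

**(R2)** (i) $W=V$ is binary, $\Pr(W=1\mid R)$ is bounded away from 0 and 1, $X_0$ takes finitely many values, and $U$ has no atoms. (ii) For some $1\le m'\le m$ and each $c$, the map $\mathcal K_cg=E\{g(Z)\mid C=c,U=\cdot\}$ is an isomorphism from $L_2(Z\mid C=c)$ onto $H^{m'}(I)$. (iii) The set $\mathcal N\cap\mathcal H_R$ is dense in $\mathcal N=\{g\in L_2(R):E(g\mid C,U)=0\}$.

**Theorem 5.4.** *Assume (A1)–(A7), (R1) and (R2). Each $\widehat\tau_K$ is regular and asymptotically normal. As $K\to\infty$, its asymptotic variance tends to the efficiency bound in $\mathcal L$.*

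## 6 Example: A Binary Outcome Proxy

There are no baseline covariates, and $U$ has a positive density on $[0,1]$. Let $W\mid U$ be Bernoulli with mean $U$. Let $\lambda(\cdot\mid u)$ be the law of $u$ plus a Laplace error of scale $\sigma$, clipped to $[0,1]$. This describes a score with a floor and a ceiling. We treat its two atoms as separate zero-dimensional cubes.

Let $Z\mid(A,U)\sim\lambda(\cdot\mid U)$. A marker $X$, recorded after treatment and before any death, has conditional law
$$r_A(x)\,\lambda(dx\mid U)/n_A(U),$$
where $r_0,r_1$ are positive and $n_A$ normalizes. The binary variables $A$, $D$ and $Y$ have conditional probabilities given $U$, $(A,X,U)$ and $(A,X,W,U,D=0)$, respectively, that lie in $(0,1)$. These probabilities and $r_0,r_1$ are arbitrary $C^\infty$ functions on the closed cubes. The variables obey (A2).

**Theorem 6.1.** *Suppose that $\mu^*(x,\cdot)$ is not affine for some $x$.*

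*(i) With $\tau^*$ given by the formula in (A1), conditions (A1)–(A7), (R1) and (R2) hold for $m=3$ and first-order Sobolev spaces $\mathcal H_Z,\mathcal H_R$. The outcome CBF equation $E\{Y-h_1(W,X)\mid Z,A=1,D=0,X\}=0$ has no solution.*

*(ii) Enlarge the outcome proxy to $(W,W')$. Given $U$, and independently of everything else, $W'$ is drawn from $\lambda(\cdot\mid U)$ with probability $\epsilon$ and is missing otherwise. Then all CBFs of PST exist and their completeness conditions hold. For every choice of those CBFs, their influence function has variance at least $c_1/\epsilon-1$, where $c_1>0$ does not depend on $\epsilon$. The estimator $\widehat\tau$ based on $V=W$ is regular, and its asymptotic variance does not depend on $\epsilon$.*

Part (ii) does not contradict the efficiency theorem of PST, which concerns a different model. It shows that ignoring the restrictions of the causal graph can be arbitrarily costly.

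## 7 Concluding Remarks

Post-treatment covariates are the source of the nested CBFs in PST. Under the conditions above, the same covariates make outcome CBFs unnecessary. The outcome proxy then only has to label the confounder.

The conditions are substantive. For continuous $U$, (A4) excludes Gaussian errors and other analytic measurement laws. Theorem 4.1 can apply to such laws, but we prove no rate for them. Assumption (A3) limits the dimension of $U$, and our smoothness orders are not optimized. We approach the efficiency bound only for binary $W$, and the bound treats the treatment mechanism as unknown. Finite-sample performance remains to be studied.

# Supplementary Material

## A Details of the Main Paper

### A.1 Function Spaces

On a cube of dimension $n$, the space $H^j$ embeds continuously in $C^i$ when $j-i>n/2$. It is closed under products, with a norm bound, when $j>n/2$. Polynomials are dense in it.

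The squared Hilbert–Schmidt norm of a map $P$ into $H^j(I)$ is the sum over $|\iota|\le j$ of the integral over $t$ of the squared norm of the functional $x\mapsto\partial^\iota(Px)(t)$. By the embedding, the inclusion $\mathcal F\to H^m(I)$ is therefore Hilbert–Schmidt. So is the restriction $F\mapsto F(y,r,\cdot)$ from $\mathcal E$ to $\mathcal F$, uniformly in $(y,r)$.

The bridges of minimal norm in (A4) depend linearly and boundedly on $G$. Let $B^*f$ be the constant $f(0)$ plus the minimal bridge in $\mathcal H_Z$ for $f-f(0)$. Then $B^*\in\mathcal B$ has bounded norm, $B^*1=1$, and $E(B^*f\mid C,U)=f(U)$.

For $B\in\mathcal B$, define the random functional $\beta f=E(Bf\mid C,U)$ on $\mathcal F$. Let $f$ be a bounded $\mathcal F$-valued function of $(Y,R,W)$. By (A2),
$$E(B[f]\mid Y,R,W,U)=\beta f,\qquad E(B[f]\mid C,U)=\beta\,E(f\mid C,U). \tag{S.1}$$
Since $E(V\mid R,U)=U$, it follows that
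$$\langle Q(B),\gamma\rangle=E\,\beta J_\gamma. \tag{S.2}$$
For $B^*$, the functional $\beta$ is evaluation at $U$. As $J_\gamma(U)=0$, we have $Q(B^*)=0$.

Put $V_0=1$. Define $\Sigma_l:\mathcal H_Z\to\mathcal H_R$ by $\langle g',\Sigma_lg\rangle=E(V_lg'g)$, and let $S_l$ be multiplication by $t_l$ on $\mathcal F$. Expanding in an orthonormal basis of $\mathcal F$ gives
$$Q(B)=(\Sigma_0BS_l-\Sigma_lB)_{l=1}^d. \tag{S.3}$$
The empirical version of each $\Sigma_l$ is an average of bounded independent Hilbert–Schmidt operators.

### A.2 Variance Estimation

Suppose a vector statistic is root-$N$ asymptotically normal with covariance $\Omega$. Compute it on $n=\lfloor\sqrt N\rfloor$ disjoint blocks of size $n$, and multiply by $\sqrt n$. For fixed $x$, the projections of the block statistics on $x$ are independent. After centering, their common law tends to $N(0,x^\top\Omega x)$. Their interquartile range, divided by that of $N(0,1)$, therefore converges in probability to $(x^\top\Omega x)^{1/2}$. Polarization gives a consistent estimator of $\Omega$.

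## B Proof

### B.1 Proof of Theorem 4.1

Let $\bar b_\iota=E(b_\iota\mid C,U)$. By (A2) and (A3),
$$E(b_{\iota+1_l}-V_lb_\iota\mid R,U)=\bar b_{\iota+1_l}-U_l\bar b_\iota .$$
By completeness, (1) holds exactly when the right side vanishes for all $\iota$ and $l$. Since $\bar b_0=1$, this is equivalent to $\bar b_\iota=U^\iota$.

For bounded $g$, it follows that $E\{g(Y,R,W)U^\iota\}=E\{g(Y,R,W)b_\iota\}$. These moments determine the joint law because $U$ is bounded. ∎

### B.2 Proof of Theorem 5.1

*Proof of (2).* The first identity follows from the definition of $\theta^*$. For the second, note that $E\{A\alpha_1-(1-A)\alpha_0\mid D=0,X,U\}=0$. Given $(X_0,U)$, the first term of $\rho(\theta,\omega^*)$ thus has the same mean as $(1-A)(1-D)\alpha_0(\mu^*-\mu)$. Together with the second term, this gives $\nu^*-\nu$. The third term gives $-\tau^*(\kappa^*-\kappa)$. Adding $\nu-\tau^*\kappa$ proves the claim.

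*The derivative.* Let $\theta_\eta$ denote the latent regressions along a submodel. By (2), $E_\eta\rho(\theta_\eta,\omega^*)=0$ and $E\Psi(\theta_\eta,\omega^*)=0$. Hence
$$(\tau_\eta-\tau^*)E_\eta\kappa_\eta=(E_\eta-E)\Psi(\theta_\eta,\omega^*).$$
The likelihood ratio is $1+\eta s+O(\eta^2)$ uniformly, where $s$ is the score. So $\theta_\eta\to\theta^*$ uniformly, and the derivative is $E\{\Phi(Y,R,U)s\}$.

*Part (i).* A mean-zero $\varphi$ is thus an influence function exactly when $\varphi-\Phi$ is orthogonal to the scores of all four factors. Let $e=E(\varphi\mid Y,R,W,U)-\Phi$. The factors impose the following conditions.

- The factor $p(y\mid r,w,u)$ requires that $e$ not depend on $Y$, which is (3).
- The factor $p(r,u)$ requires $E(e\mid R,U)=0$. Given this, the factor $p(w\mid x_0,u)$ requires $E(e\mid W,X_0,U)=0$. Together these are (4).
- Given (4), the factor $p(z\mid c,u)$ requires
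$$E(\varphi\mid Z,C,U)=G_\Phi(U;C,U). \tag{S.4}$$

Conditions (3) and (4) imply $E\varphi=0$. So (3), (4) and (S.4) characterize influence functions, and this step does not use (R1).

It remains to show that, under (3), condition (S.4) is equivalent to (5). Put
$$\bar\varphi(t)=\int\varphi(Y,R,W,z)\,p(dz\mid C,t),\qquad 
\tilde\varphi(z)=E\{\varphi(Y,R,W,z)\mid C,U\}.$$
By (R1)(ii), $\bar\varphi(U')$ is square-integrable. By (3), $\bar\varphi(t)=\Phi(Y,R,t)+e(R,W,t)$ almost surely at $t=U$. By (R1)(i), the same holds at $t=U'$. Conditioning on $(C,U,U')$ gives
$$\int\tilde\varphi(z)\,p(dz\mid C,t)=G_\Phi(t;C,U)+E\{e(R,W,t)\mid C,U\}\quad\text{at }t=U'.$$
Thus (5) says that $\tilde\varphi-G_\Phi(U;C,U)$ integrates to zero against $p(dz\mid C,U')$. By (R1)(ii) and (iii), this holds exactly when that function of $z$ vanishes almost everywhere. This is (S.4).

*Part (ii).* The condition $E(e\mid R,U)=0$ reads $Ue(R,1,U)+(1-U)e(R,0,U)=0$. Equivalently, $e=(W-U)\gamma(R,U)$ with $\gamma=e(R,1,U)-e(R,0,U)$. By (A2),
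$$E(e\mid W,X_0,U)=(W-U)E(\gamma\mid X_0,U),\qquad 
E\{e(R,W,t)\mid C,U\}=(U-t)E\{\gamma(R,t)\mid C,U\}.$$
Since $W\neq U$, the claim follows. ∎

### B.3 Two Lemmas

**Lemma B.1.** *Under (A2)–(A5), there is a bounded linear map $\Gamma:\mathcal E\to\mathcal G$ such that $\Gamma F$ solves (8). Identity (9) holds for every $B\in\mathcal B$ with $B1=1$.*

*Proof.* Define
$$\delta_l(t;c,u)=\int_0^1(\partial_{t_l}G_F)\{u+x(t-u);c,u\}\,dx .$$
Then $\sum_l(t_l-u_l)\delta_l=G_F(t;c,u)-G_F(u;c,u)$. By (A5), $\|\delta_l\|_{C^{\ell-1}}\lesssim\|F\|_{\mathcal E}$.

Let $(f_i)$ be an orthonormal basis of $\mathcal F$, and put $\delta_{li}(c,u)=\langle\delta_l(\cdot;c,u),f_i\rangle_{\mathcal F}$. By Parseval's identity, $\sum_i\|\delta_{li}\|_{H^m}^2$ is the sum of the squared $L_2$ norms of the derivatives of $\delta_l$ of order at most $m+d$ in $t$ and at most $m$ in $(c,u)$. Because $2m+d=\ell-1$, this sum is $\lesssim\|F\|_{\mathcal E}^2$.

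Let $g_{li}\in\mathcal H_R$ be the minimal bridge for $\delta_{li}$, and set $(\Gamma F)_l=\sum_ig_{li}\otimes f_i$. By (A4), $\Gamma$ is bounded and linear. Moreover $E\{(\Gamma F)_l(R,\cdot)\mid C,U\}=\delta_l(\cdot;C,U)$, which gives (8).

Finally, $\beta1=1$. By (S.2), (8) and (S.1),
$$\langle Q(B),\Gamma F\rangle=E\,\beta G_F(\cdot;C,U)-E\,G_F(U;C,U)=E\,B[F]-L(F).\qquad∎$$

The next lemma adapts the weak compactness argument for Tikhonov regularization (Engl et al., 2000) to a penalty of the same order as the squared noise.

**Lemma B.2.** *Let $q$ and $\widehat q$ be continuous affine maps between separable Hilbert spaces, with $\widehat q$ random and $q(x^*)=0$. Let $q_0$ be the linear part of $q$, and let $\Pi$ project onto the closure of its range. Put $\Delta_N=\sqrt N(\widehat q-q)$, with norm $\sup_x\|\Delta_N(x)\|/(1+\|x\|)$. Let $\widehat x$ minimize $N\|\widehat q(x)\|^2+\|x\|^2$.*

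*(i) We have $\|\widehat x\|+\sqrt N\|q(\widehat x)\|\le3(1+\|x^*\|)(1+\|\Delta_N\|)^2$.*

*(ii) If $q_0$ is injective and $(\Delta_N)$ is tight, then $\widehat x\to x^*$ in probability and $\sqrt Nq(\widehat x)=-\Pi\Delta_N(x^*)+o_P(1)$.*

*Proof.* Let $r_N=\sqrt N\widehat q(\widehat x)$, so that
$$r_N=\sqrt Nq_0(\widehat x-x^*)+\Delta_N(\widehat x). \tag{S.5}$$
Comparing the objective at $\widehat x$ and $x^*$ bounds both $\|r_N\|$ and $\|\widehat x\|$ by $(1+\|x^*\|)(1+\|\Delta_N\|)$. Part (i) then follows from (S.5).

For (ii), the errors are deterministic functions of $N$ and $\Delta_N$. By tightness and a subsequence argument, it suffices to treat a deterministic sequence $\Delta_N\to\Delta$. Put $\xi=\Delta(x^*)$.

By (i), $\widehat x$ is bounded and $q(\widehat x)\to0$. Injectivity gives $\widehat x\to x^*$ weakly. Hence $\Delta_N(\widehat x)\to\xi$ weakly. By (S.5), $(1-\Pi)r_N\to(1-\Pi)\xi$ weakly.

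For fixed $y$, we have $\sqrt N\widehat q(x^*+N^{-1/2}y)\to q_0y+\xi$. Compare $\widehat x$ with these points and take the infimum over $y$. This gives
$$\limsup\{\|\Pi r_N\|^2+\|(1-\Pi)r_N\|^2+\|\widehat x\|^2\}\le\|(1-\Pi)\xi\|^2+\|x^*\|^2 .$$
Norms are weakly lower semicontinuous, so $\Pi r_N\to0$ and $\|\widehat x\|\to\|x^*\|$. Thus $\widehat x\to x^*$ in norm. Applying $\Pi$ to (S.5) gives $\sqrt Nq(\widehat x)\to-\Pi\xi$. ∎

### B.4 Proof of Theorem 5.2

Let $\mathcal B_0=\{B\in\mathcal B:B1=0\}$. The constraint set in (7) is $B_0+\mathcal B_0$ for some $B_0\perp\mathcal B_0$. So Lemma B.2 applies to $q(x)=Q(B_0+x)$ on $\mathcal B_0$. By (S.3) and the central limit theorem in Hilbert space, $(\Delta_N)$ is tight. Its second moment is bounded uniformly over the model.

By (9),
$$\sqrt N(\widehat L-L)(F)=\mathbb G_NB[F]\big|_{B=\widehat B}+\langle\sqrt NQ(\widehat B),\Gamma F\rangle. \tag{S.6}$$
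For each observation, $(B,F)\mapsto B[F]$ is a bilinear form on $\mathcal B\times\mathcal E$. Its Hilbert–Schmidt norm is the norm of evaluation in $\mathcal H_Z$ times the Hilbert–Schmidt norm of the restriction map in Supplement A.1. Both are bounded. The bilinear form $\mathbb G_NB[F]$ therefore has a norm with bounded second moment. Lemma B.2(i) now proves part (i).

For part (ii), we first check injectivity. Suppose that $B\in\mathcal B_0$ and $Q(B)=0$. In (S.2), let $\gamma$ have the single nonzero component $\gamma_l=g'\otimes f$, where $g'$ is a bridge for an arbitrary $G\in H^m$. Then
$$E[G(C,U)\{\beta(t_lf)-U_l\beta f\}]=0.$$
Hence $\beta(t_lf)=U_l\beta f$ almost surely. Starting from $\beta1=0$, induction shows that $\beta$ vanishes on polynomials. By (A6), so does $B$. By density, $B=0$.

Lemma B.2(ii) gives $\widehat B\to B^*$ in probability and
$$\sqrt NQ(\widehat B)=-\Pi\sqrt N\widehat Q(B^*)+o_P(1). \tag{S.7}$$
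Substituting in (S.6) gives the stated expansion with $\gamma^F=\Pi\Gamma F$. Its leading term is a normalized sum of bounded independent elements of the dual of $\mathcal E$, so it has a Gaussian limit.

To see that $\gamma^F$ solves (8), it suffices to prove
$$\Pi\gamma=0\quad\Longrightarrow\quad J_\gamma\equiv0\ \text{ a.s.} \tag{S.8}$$
Fix $t'\in I$, and let $g\in\mathcal H_Z$ be a bridge for $G\in H^m$. The operator $Bf=\{f(t')-f(0)\}g$ lies in $\mathcal B_0$. If $\Pi\gamma=0$, then (S.2) gives
$$E[G(C,U)\{J_\gamma(t')-J_\gamma(0)\}]=0.$$
Since $G$ and $t'$ are arbitrary and $J_\gamma$ is continuous, $J_\gamma$ is almost surely constant. The constant is $J_\gamma(U)=0$. ∎

### B.5 Proof of Theorem 5.3

Apply Lemma B.2 on $\Theta$, taking $q(\theta)$ to be the functional $\omega\mapsto L\{\rho(\theta,\omega)\}$. Since $H^k$ is closed under products,
$$\|\rho(\theta,\omega)\|_{\mathcal E}\lesssim\|\omega\|(1+\|\theta\|).$$
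So $\Delta_N$ is a bounded linear image of $\sqrt N(\widehat L-L)$. By (2) and the definition of $\alpha_0$,
$$\begin{aligned}
\widehat L(\widehat\nu-\tau^*\widehat\kappa)&=(\widehat L-L)(\widehat\nu-\tau^*\widehat\kappa)-q(\widehat\theta)(\omega^*),\\
\widehat L(\widehat\kappa)-E\kappa^*&=(\widehat L-L)(\widehat\kappa)-q(\widehat\theta)(0,0,\alpha_0).
\end{aligned} \tag{S.9}$$
Here $|\tau^*|\le2$. By Theorem 5.2(i) and Lemma B.2(i), both lines are uniformly $O_P(N^{-1/2})$. As $E\kappa^*\ge1/M$, part (i) follows.

For part (ii), the linear part of $q$ is
$$(q_0\theta)(\omega)=-E\big[A(1-D)\omega_1\mu+(1-A)\omega_2\{\nu-(1-D)\mu\}+(1-A)\omega_3\kappa\big].$$
If this vanishes for all $\omega$, then (A7) and continuity give $\mu=0$, and then $\nu=\kappa=0$. If it vanishes for all $\theta$, they give $\omega_2=\omega_3=0$, and then $\omega_1=0$. So $q_0$ is injective with dense range.

Tightness follows from Theorem 5.2(ii). Lemma B.2(ii) therefore gives $\widehat\theta\to\theta^*$ in probability and
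$$\sqrt Nq(\widehat\theta)(\omega^*)=-\sqrt N(\widehat L-L)\{\rho(\theta^*,\omega^*)\}+o_P(1).$$
By (S.9), $\sqrt N(\widehat\tau-\tau^*)=\sqrt N(\widehat L-L)(\Phi)+o_P(1)$. Theorem 5.2(ii) now gives the expansion.

Finally, let $\gamma\in\mathcal G$ be any solution of (8) for $F=\Phi$. We show that
$$\varphi=B^*\Big[\Phi+\sum_l(V_l-t_l)\gamma_l\Big]$$
satisfies (3), (4) and (S.4).

Given $(C,U)$, the expression in brackets has mean $G_\Phi(t;C,U)-J_\gamma(t)=G_\Phi(U;C,U)$, which is constant in $t$. Since $B^*1=1$, (A2) gives (S.4).

By (S.1), condition (3) holds with $e=\sum_l(V_l-U_l)\gamma_l(R,U)$, and $E(e\mid R,U)=0$. To obtain the rest of (4), differentiate (8) at $t=U$:
$$E\{\gamma_l(R,U)\mid C,U\}=E\{\partial_{t_l}\Phi(Y,R,U)\mid C,U\}.$$
The function $\Psi$ is affine in each argument, so
$$E\kappa^*\cdot\partial_{t_l}\Phi=\rho(\theta^*,\partial_{t_l}\omega^*)+\Psi(\theta^*+\partial_{t_l}\theta^*,\omega^*)-\Psi(\theta^*,\omega^*).$$
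By (2), this has mean zero given $(X_0,U)$. Hence $E\{\gamma_l(R,U)\mid X_0,U\}=0$, and (A2) gives $E(e\mid W,X_0,U)=0$.

Thus $\varphi$ is an influence function. In particular $\varphi^*$ is one, and regularity follows from Le Cam's third lemma. ∎

### B.6 Proof of Theorem 5.4

Let $\Pi$ be the projection in Section B.4. The map $\chi(\gamma)=B^*[(t-W)\gamma]$ is bounded and linear from $\mathcal G$ to $L_2(O)$. By (S.7) and the consistency of $\widehat B$,
$$\sqrt N\widehat\zeta_j=\mathbb G_N\chi\{(1-\Pi)\gamma^{(j)}\}+o_P(1).$$
By (S.8) and Section B.5, adding any linear combination of these functions to $\varphi^*$ gives an influence function. By Supplement A.2, $\widehat x$ converges in probability. So $\widehat\tau_K$ is regular and asymptotically normal.

As $K\to\infty$, its variance tends to the squared distance from $\varphi^*$ to the closure $\mathcal S$ of $\chi\{(1-\Pi)\mathcal G\}$. It suffices to show that the difference $\varphi_0$ of any two influence functions lies in $\mathcal S$.

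Put $\bar\varphi_0=\mathcal K_C\varphi_0(Y,R,W,\cdot)$. By (R1)(ii) and (R2)(ii), $E\|\bar\varphi_0\|_{H^{m'}}^2$ and $E\varphi_0^2$ agree up to constant factors. The same holds for any square-integrable function of $O$.

By Theorem 5.1(ii) and (R1)(i), $\bar\varphi_0(t)=(W-t)\gamma_0(R,t)$ at $t=U'$. We may therefore take
$$\gamma_0(R,\cdot)=E(\bar\varphi_0\mid R,W=1)-E(\bar\varphi_0\mid R,W=0).$$
By (R2)(i), this belongs to $L_2(R)\otimes H^{m'}$. Continuity and (A7) extend the formula for $\bar\varphi_0$ to every $t$.

By (6), $(t-U)E\{\gamma_0(R,t)\mid C,U\}=0$ at $t=U'$. Also $U'\ne U$ almost surely. Continuity gives $\gamma_0\in\mathcal N\otimes H^{m'}$.

By (R2)(iii), $\gamma_0$ is a limit of finite sums $\gamma_n=\sum_ig_i\otimes f_i$, with $g_i\in\mathcal N\cap\mathcal H_R$ and $f_i\in\mathcal F$. For such sums $J_{\gamma_n}=0$, so $\Pi\gamma_n=0$ by (S.2). Moreover, $B^*f(\cdot,c)=\mathcal K_c^{-1}f$, and multiplication by $t-W$ is bounded on $H^{m'}$. The equivalence of norms gives $\chi(\gamma_n)\to-\varphi_0$ in $L_2(O)$. ∎

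### B.7 Proof of Theorem 6.1

*Part (i).* Let $g$ have values $g_-$ and $g_+$ at the two atoms. Then
$$\mathcal Kg(u)=\int g\,d\lambda(\cdot\mid u)=\frac{g_-e^{-u/\sigma}+g_+e^{-(1-u)/\sigma}}2+\frac1{2\sigma}\int_0^1e^{-|u-x|/\sigma}g(x)\,dx. \tag{S.10}$$
Define $\Lambda G=G-\sigma^2G''$ on the interval. At the atoms, give it the values $G(0)-\sigma G'(0)$ and $G(1)+\sigma G'(1)$.

Differentiating (S.10) gives $\Lambda\mathcal Kg=g$. The equation $\Lambda G=0$ forces $G=0$. So $\mathcal K$ is an isomorphism from $L_2$ onto $H^2$, with inverse $\Lambda$. This gives (A6), (R1)(iii) and (R2)(ii).

In arm $a$, the function $\Lambda G$ of $Z$ and the function $\Lambda(n_aG)/r_a$ of $X$ are bridges for $G$. They lie in $H^1$ when $G\in H^3$, which gives (A4).

Splitting the integral in (S.10) at $x=u$ shows that it preserves $C^\ell$ smoothness, also when $g$ depends on $(t,u)$. The factor $\lambda$ cancels in $\alpha_1$. Hence (A5) holds.

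For (R2)(iii), approximate $g\in\mathcal N$ in $L_2$ by smooth $g_n$. Differentiating (S.10) twice shows that the smooth functions $G_n=E(g_n\mid A,U)$ tend to zero in $H^2$. Then $g_n-\Lambda(n_AG_n)/r_A$ belongs to $\mathcal N\cap\mathcal H_R$ and tends to $g$. The remaining conditions follow from the construction and the positivity of the conditional densities.

Suppose that $h_1$ solves the outcome CBF equation. Multiplying by $\Lambda G(Z)$ shows that $\mu^*(X,U)-E(h_1\mid X,U)$ is orthogonal to every smooth $G(U)$, given $(A=1,D=0,X)$. Hence $\mu^*(x,u)=uh_1(1,x)+(1-u)h_1(0,x)$. This is affine in $u$, a contradiction.

*Part (ii).* The function $\epsilon^{-1}1(W'\text{ observed})\Lambda G(W')$ is unbiased for $G(U)$, as is $\Lambda G(Z)$. This supplies all the CBFs, and it gives completeness as in the preceding paragraph. By completeness, any CBFs $h_1$ and $q_1$ of PST have conditional means $\mu^*$ and $\alpha_1$ given $(A=1,D=0,X,U)$; see their Lemma B.1.

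Let $v$ be the variance of their influence function. On $\{A=1\}$, that function multiplied by $E\kappa^*$ equals
$$(1-D)q_1(Y-h_1)+H,$$
where $H$ is a function of $(W,W')$. Since $\Pr(A=1,D=1\mid W,W',U)$ is bounded below, $EH^2\lesssim v$. Therefore
$$E\{A(1-D)q_1^2(Y-h_1)^2\}\lesssim v.$$
Apply Jensen's inequality over $Z$, and use that $\alpha_1$ is bounded below. This gives $E\{A(1-D)h_1^2\}\lesssim1+v$, with constants free of $\epsilon$.

Now decompose
$$\mu^*=E\{h_11(W'\text{ missing})\mid X,U\}+E\{h_11(W'\text{ observed})\mid X,U\}.$$
The first term is affine in $U$. By the Cauchy–Schwarz inequality, the second has squared norm $\lesssim\epsilon(1+v)$ among treated survivors. The distance from $\mu^*$ to the functions affine in $U$ is positive and free of $\epsilon$. Hence $1+v\ge c_1/\epsilon$.

The estimator $\widehat\tau$ does not use $W'$, and Theorem 5.3 applies with $V=W$. ∎

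## References

Cui, Y., Pu, H., Shi, X., Miao, W., and Tchetgen Tchetgen, E. (2024). Semiparametric proximal causal inference. *Journal of the American Statistical Association*, 119:1348–1359.

Deaner, B. (2022). Controlling for latent confounding with triple proxies. arXiv:2204.13815.

Dukes, O., Shpitser, I., and Tchetgen Tchetgen, E. J. (2023). Proximal mediation analysis. *Biometrika*, 110:973–987.

Engl, H. W., Hanke, M., and Neubauer, A. (2000). *Regularization of Inverse Problems*. Kluwer.

Graham, E. and Rotnitzky, A. (2026). On local inference for functionals of ill-posed inverse problems. arXiv:2610.19350.

Guo, H., Ghassami, A., Shpitser, I., and Ogburn, E. L. (2026). Functional estimation under proxy-based full-law identification. arXiv:2609.15899.

Guo, H., Ogburn, E. L., and Shpitser, I. (2025). Comparing two proxy methods for causal identification. arXiv:2512.00175.

Hausman, J. A., Newey, W. K., Ichimura, H., and Powell, J. L. (1991). Identification and estimation of polynomial errors-in-variables models. *Journal of Econometrics*, 50:273–295.

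Hu, Y. and Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, 76:195–216.

Kallus, N., Mao, X., and Uehara, M. (2021). Causal inference under unmeasured confounding with negative controls: A minimax learning approach. arXiv:2103.14029.

Kruskal, J. B. (1977). Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications*, 18:95–138.

Kuroki, M. and Pearl, J. (2014). Measurement bias and effect restoration in causal inference. *Biometrika*, 101:423–437.

Mastouri, A., Zhu, Y., Gultchin, L., Korba, A., Silva, R., Kusner, M., Gretton, A., and Muandet, K. (2021). Proximal causal learning with kernels: Two-stage estimation and moment restriction. *ICML*.

Mazaheri, B., Squires, C., and Uhler, C. (2025). Synthetic potential outcomes and causal mixture identifiability. *AISTATS*.

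Meza, I. and Singh, R. (2021). Nested nonparametric instrumental variable regression. arXiv:2112.14249.

Miao, W., Geng, Z., and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 105:987–993.

Nakamura, T. (1990). Corrected score function for errors-in-variables models: Methodology and application to generalized linear models. *Biometrika*, 77:127–137.

Park, C., Stensrud, M. J., and Tchetgen Tchetgen, E. J. (2024). Proximal causal inference for conditional separable effects. arXiv:2402.11020.

Shen, Z., Kallus, N., Meunier, D., Zenati, H., Gretton, A., and Bibaut, A. (2026). Nonparametric instrumental variable analysis without structural equations: Debiased inference on functionals of inverse problems with no solutions. arXiv:2604.24660.

Stensrud, M. J., Robins, J. M., Sarvet, A., Tchetgen Tchetgen, E. J., and Young, J. G. (2023). Conditional separable effects. *Journal of the American Statistical Association*, 118:2671–2683.

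van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wu, S., Bai, Y., and Cui, Y. (2026). Proximal mediation analysis with hidden recanting witnesses. arXiv:2606.17600.
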